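# THE COST OF NOT GOING BACK: EXACT ORACLE CONSTANTS FOR WAVELET ESTIMATION WITH VARIABLE SAMPLING RATES

Claude

*Autonomous unpublished manuscript*

A noisy signal is sampled at average rate $\nu$ and peak rate $\rho$, and is recovered from $n$ wavelet coefficients. We find, to first order, the least factor by which mean squared error must exceed the ideal risk of Donoho and Johnstone. We do this for an online sampler, which has to move forward in time, and for a sampler that may return to earlier times. When the peak rate is high, the classical factor $2\log n$ falls to $\log\log n$, with constant one, in both cases. When $\rho/\nu$ is of order $\log n/\log\log n$ the two factors differ, and their ratio can reach $1.716$. The online optimum is attained, uniformly over bounded signals, by a three-stage rate-switching rule followed by hard thresholding.

**1. Introduction.** Hall and Penev (2004) studied a recording device that works under three restrictions. Its average sampling rate is limited by storage, its peak rate is limited by a time grid, and it cannot return to a part of the signal that has passed. They showed how empirical wavelet coefficients can be used to move between two rates. Hall, Kerkyacharian and Picard (2004) obtained near-optimal convergence rates for rules of this kind.

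How much accuracy is lost through the third restriction, when the first two are held fixed? We answer this question using the benchmark of Donoho and Johnstone (1994), the risk of an oracle that knows which coefficients to keep. With equally spaced data this risk can be matched to within a factor $2\log n$, and no better. Put

$$\alpha=2\log\log n,\qquad \beta=2(\nu/\rho)\log n. \tag{1.1}$$

We show that if the sampler may go back, the best factor is asymptotic to $\max(\alpha/2,\beta)$. If it may not, the best factor is asymptotic to the unique root $\Lambda^*>\beta$ of

$$\int_0^1\frac{\alpha v}{\Lambda^*-\beta v}\,dv=1,\qquad\text{equivalently}\qquad \frac{\Lambda^*}{\beta}\log\frac{\Lambda^*}{\Lambda^*-\beta}=1+\frac{\beta}{\alpha}. \tag{1.2}$$

Informally, the reason is that an isolated coefficient has to be first noticed and then confirmed. About $\log n$ wavelets compete for attention at each instant, so a log-likelihood ratio of $\log\log n$ is needed before extra sampling is affordable. Confirmation needs a log-likelihood ratio of $\log n$, but can be done at the peak rate. A sampler that goes back uses the whole wavelet for each task. An online sampler must divide the wavelet between them, so the two requirements add. Equation (1.2) results from optimizing over a randomly varying base rate.

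Bull (2013) used unrestricted sequential designs to improve wavelet convergence rates for spatially inhomogeneous functions. Adaptive sensing of sparse vectors has been treated by Haupt, Castro and Nowak (2011), Arias-Castro, Candès and Davenport (2013) and Davenport, Massimino, Needell and Woolf (2016). None of these papers restricts the order of measurement. Chandar and Tchamkerten (2015) do so, in detecting one transient of known length and distribution, and the idea of successive confirmation phases at increasing rates is theirs. Here the signal is arbitrary, and its features may overlap at all scales. We know of no earlier exact oracle constant for either type of sequential design.

## 2. Methodology.

2.1. *Model and benchmark.* Let $\rho\ge\nu$ be a power of two. The signal $g$ is defined on the grid $\{0,\rho^{-1},\ldots,1-\rho^{-1}\}$ and satisfies $|g|\le B$. For a function $u$ on the grid, write $\int u=\rho^{-1}\sum_t u(t)$ and $\|u\|^2=\int u^2$. We observe

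$$Y_k=g(T_k)+\varepsilon_k,\qquad 1\le k\le N,\qquad N\le\nu,$$

where the $T_k$ are distinct grid points and the errors are independent $N(0,\sigma^2)$. The positive constants $B$ and $\sigma$ are known. Each $T_k$, and the decision to stop, may depend on earlier observations and on auxiliary randomization. We call such a design *free*, and call it *online* if also $T_1<T_2<\cdots$.

Let $n=2^q$. The constant function and the wavelets $\psi_{ij}$, for $0\le i<q$ and $0\le j<2^i$, form an orthonormal system $\{\psi_\lambda\}$ of size $n$. We assume the following, for a fixed $c>0$ and a fixed power of two $D$.

(C.1) $\nu^c\le n\le\nu/(\log\nu)^3$.

(C.2) $\psi_{ij}^2\le D2^i$, and $\psi_{ij}$ vanishes off the arc $[j2^{-i},(j+D)2^{-i})$, taken modulo 1.

(C.3) For each $\epsilon>0$ there is an $s$, not depending on $i$, $j$ or $\rho$, such that $\psi_{ij}^2$ varies by at most $\epsilon2^i$ on each dyadic interval of length $2^{-i-s}$.

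Condition (C.1) plays the part of condition (4.3) of Hall and Penev (2004). Conditions (C.2) and (C.3) hold for the Haar system. They also hold for the periodized discrete Daubechies systems, whose cascade algorithm converges uniformly to a continuous limit [Daubechies (1992), Chapter 6].

With $b_\lambda=\int g\psi_\lambda$, the ideal risk at rate $\nu$ is

$$\mathcal R(g)=\frac{\sigma^2}{\nu}+\sum_\lambda\min\Big(b_\lambda^2,\frac{\sigma^2}{\nu}\Big)+\Big\|g-\sum_\lambda b_\lambda\psi_\lambda\Big\|^2 .$$

Define

$$\Lambda_{\rm on}=\inf\ \sup_{|g|\le B}\ E\|\hat g-g\|^2/\mathcal R(g),$$

the infimum being over all online designs and all estimators. Define $\Lambda_{\rm free}$ in the same way, using free designs. From now on we rescale so that $\sigma=1$, and write $L=\log n$ and $\ell=\log L$.

2.2. *Data imputation.* Fix $\eta\le1/8$, with $1/\eta$ a positive integer. Let $Y(t)$ be the datum that would be obtained by sampling at $t$. Using independent standard normal variables $\zeta_t$, form

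$$Y'(t)=Y(t)+\zeta_t/\eta,\qquad Y''(t)=Y(t)-\eta\zeta_t .$$

These are independent, with variances $\sigma_0^2=1+\eta^{-2}$ and $1+\eta^2$. This splitting device is standard; see Nemirovski (2000).

Each grid point is included independently, with probability $\eta\nu/\rho$, in a *pilot sample*, for which only $Y'$ is used. Let $\Pi$ be the prior on the span of the $\psi_\lambda$ under which the coefficients are independent, each being $N(0,1)$ with probability $1/n$ and zero otherwise. Let $Q_t$ be the resulting predictive law of $Y'(t)$, given the pilot data before $t$. The predictor $\tilde g(t)$ is the value $a\in[-B,B]$ for which $\Phi(a/\sigma_0)$ is closest to $Q_t(0,\infty)$.

Let the variables $U_t$ be independent and uniform on $[0,1]$. The series imputed at rate $r\le\rho$ is

$$Z_r(t)=\tilde g(t)+(\rho/r)\,I(U_t\le r/\rho)\{Y''(t)-\tilde g(t)\}.$$

This is augmented inverse probability weighting, as in Robins, Rotnitzky and Zhao (1994).

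2.3. *Rate-switching rule.* Each wavelet passes through at most three stages. In them it requests the respective rates

$$r_\lambda,\qquad \rho_2=\min(\rho,\nu\ell),\qquad \rho_3=\min(\rho,\nu L),$$

where the *base rate* $r_\lambda$ lies in $[\eta\nu,\rho_2]$. We sample at $t$ if $t$ is a pilot point, or if $U_t\le r/\rho$ for the rate $r$ currently requested by some wavelet whose arc contains $t$.

Fix a primary level $i_0$ with $2^{i_0}\ge D$. The *primary terms* are the constant function and the wavelets below this level. They stay in stage 1, and their arcs are taken to be $[0,1)$. For the other wavelets, put

$$\kappa=\eta\{(\alpha+\beta)/\nu\}^{1/2},\qquad \omega(u,H,r)=\{2H(u+4\eta)/r\}^{1/2},\qquad u_\lambda(t)=\int_{[0,t]}\psi_\lambda^2 .$$

(R.1) The wavelet raises a *first alarm* at the first time $t$ for which
$$\Big|\int_{[0,t]}\psi_\lambda(Z_{r_\lambda}-\tilde g)\Big|>\omega\{u_\lambda(t),\ell,r_\lambda\}+\kappa .$$
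If the alarm is granted, stage 2 begins at the next grid point.

(R.2) In stage 2 this sum is restarted from zero, using $Z_{\rho_2}$. A *second alarm* is raised when its absolute value first exceeds $2\kappa$. If that alarm is granted, stage 3 begins at the next grid point.

To protect the budget, some alarms must be refused. Divide level $i$ into $D$ *rows*, according to the residue of $j$ modulo $D$. The arcs in a row are disjoint and tile the circle. Divide each row into *windows* of $w=\lceil\ell^3\rceil$ consecutive members, the last window possibly being shorter.

Call a row at level $i$ *busy* at time $t$ if $2^i\le L^3$, or if it has raised at least $2^i/(wL)$ first alarms before $t$. Let $i^*(t)$ be the highest level with a busy row.

(R.3) A first alarm at level $i$ and time $t$ is refused if (a) $2^i\le2^{i^*(t)}/L^2$, or (b) its row is busy and its window has already raised two first alarms. A second alarm is refused if it brings the number of second alarms in its row above $2^i/L^3$.

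All other alarms are granted. After a refusal the wavelet stays in its current stage and raises no more alarms. The resulting design is online.

2.4. *Wavelet estimator.* Let $r_\lambda(t)$ be the rate requested by $\psi_\lambda$ at time $t$, and put $\hat b_\lambda=\rho^{-1}\sum_t\psi_\lambda(t)Z_{r_\lambda(t)}(t)$. Write $\sum'$ for summation over nonprimary terms. Our estimator is

$$\hat g=\sum_{\rm primary}\hat b_\lambda\psi_\lambda+{\sum}'\,\hat b_\lambda I(|\hat b_\lambda|>\delta_\lambda)\psi_\lambda,$$

where

$$\delta_\lambda=\Big\{2(1+8\eta)\Big(\frac{\ell}{r_\lambda}+\frac{L}{\rho_3}\Big)\Big\}^{1/2}+8\kappa. \tag{2.1}$$

The *free version* uses the same alarms. Whenever a second alarm is granted, it also goes back and samples any unread points of that arc at which $U_t\le\rho_3/\rho$, and replaces $\hat b_\lambda$ by $\int\psi_\lambda Z_{\rho_3}$. Its threshold is

$$\delta_\lambda=\Big\{2(1+8\eta)\max\Big(\frac{\ell}{r_\lambda},\frac{L}{\rho_3}\Big)\Big\}^{1/2}+8\kappa. \tag{2.2}$$

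The base rates are chosen, and the bound $N\le\nu$ is enforced, in Section 5.3.

## 3. Numerical properties.

The table gives the two factors in units of $\log\log n$. The online values come from solving (1.2).

| $\beta/\alpha$ | 0 | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| Online | 1 | 1.346 | 1.716 | 2.510 | 4.253 | 8.056 |
| Free | 1 | 1 | 1 | 2 | 4 | 8 |
| Ratio | 1 | 1.346 | 1.716 | 1.255 | 1.063 | 1.007 |

These are limits, and convergence to them should be expected to be slow. Our procedure is intended to identify what is attainable. In particular, we make no claim that the predictor $\tilde g$ can be computed quickly.

## 4. Theoretical properties.

Our results may be summarized in three properties. Proofs are in Section 5.

PROPERTY I (Rate increases are almost free). Whatever the signal, stages 2 and 3 use a vanishing fraction of the budget. See Theorem 4.1(a).

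PROPERTY II (Only subthreshold coefficients are costly). Apart from a bounded multiple of the ideal risk, the error comes from coefficients below the threshold. That threshold involves a sum for the online rule and a maximum for the free rule. See Theorem 4.1(b).

PROPERTY III (Neither rule can be improved). With suitable base rates and small $\eta$, each rule comes arbitrarily close to the best constant in its class. See Theorem 4.2.

THEOREM 4.1. *Assume* (C.1) *and* (C.2), *fix $\eta$ and $i_0$, and take nonrandom base rates in $[\eta\nu,\rho_2]$. Run either version of the procedure, without a cap on $N$. There is a constant $C$ such that, for all large $\nu$ and all $g$ with $|g|\le B$, the following hold.*

(a) *The arcs of wavelets that reach stage 2 have total length at most $C\ell^{-2}$. Those of wavelets that reach stage 3 have total length at most $CL^{-2}$.*

(b) *With $\delta_\lambda$ given by* (2.1) *or* (2.2), *according to the version,*
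$$E\|\hat g-g\|^2\le{\sum}'\,b_\lambda^2\,I(|b_\lambda|\le\delta_\lambda+\kappa)+C\mathcal R(g).$$

THEOREM 4.2. *Assume* (C.1)–(C.3). *As $\nu\to\infty$, with $\rho\ge\nu$ varying arbitrarily,*

$$\Lambda_{\rm on}\sim\Lambda^*,\qquad \Lambda_{\rm free}\sim\max(\alpha/2,\beta).$$

From (1.2) we have

$$\max(\alpha/2,\beta)<\Lambda^*\le\alpha/2+\beta. \tag{4.1}$$

There are therefore three regimes.

If $\rho/\nu$ is of larger order than $\log n/\log\log n$, both factors are asymptotic to $\log\log n$.

If $\rho/\nu$ is of smaller order, both are asymptotic to $2(\nu/\rho)\log n$. The case $\rho=\nu$ gives the classical constant. Moreover, $(\nu/\rho)\mathcal R(g)$ does not exceed the ideal risk at rate $\rho$. Hence an online sampler retains the Donoho–Johnstone bound for the complete data, including its constant, while reading any fraction of the grid that is of larger order than $\log\log n/\log n$.

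Between these regimes, the inability to go back has a first-order cost. Since $\Lambda^*$ increases in both $\alpha$ and $\beta$, the relative cost is greatest when $\beta=\alpha/2$, that is, when $\rho/\nu=\log n/\log\log n$. There $\Lambda_{\rm on}/\Lambda_{\rm free}$ converges to the root $z\approx1.716$ of $z\log\{z/(z-1)\}=3/2$.

## 5. Proofs.

Inequalities are asserted for all sufficiently large $\nu$. The generic constant $C$ may depend on fixed parameters, but not on $\nu$, $\rho$, $g$ or the base rates.

5.1. *Three lemmas.* Put $f=g-\tilde g$, so that $|f|\le2B$. The first lemma uses the information bound of Barron (1987).

LEMMA 5.1. $E\|f\|^2\le CL\,\mathcal R(g)$.

PROOF. Let $\Pi'$ make the coefficients independent, with law $N(b_\lambda,1/\nu)$ if $b_\lambda^2>1/\nu$, and zero otherwise. At most $\nu\mathcal R-1$ coefficients are of the first type. Writing ${\rm KL}$ for Kullback–Leibler divergence and using $\log\nu\le L/c$, we obtain

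$${\rm KL}(\Pi',\Pi)\le CL\nu\mathcal R,\qquad E_{g'\sim\Pi'}\|g'-g\|^2\le\mathcal R.$$

Consider the divergence of the true law of the pilot data from its $\Pi$-mixture. Evaluating it by the chain rule, and bounding it by Jensen's inequality, gives

$$\frac{\eta\nu}{\rho}\sum_tE\,{\rm KL}\{N(g(t),\sigma_0^2),Q_t\}\le{\rm KL}(\Pi',\Pi)+\frac{\eta\nu}{2\sigma_0^2}\mathcal R\le CL\nu\mathcal R .$$

The derivative of $\Phi(\cdot/\sigma_0)$ is bounded away from zero on $[-B,B]$, so $|f(t)|\le C|\Phi\{g(t)/\sigma_0\}-Q_t(0,\infty)|$. Pinsker's inequality completes the proof. ∎

Until the last step of Section 5.2 we condition on the pilot sample and on all the $Y'(t)$. Then $f$ is fixed, and the pairs $(U_t,Y''(t))$ remain independent, with their original laws.

Call $\lambda$ *clean* if $\int|\psi_\lambda f|\le\kappa$, and *regular* if $\int\psi_\lambda^2f^2\le\eta$. A clean index is regular, because $2B(Dn)^{1/2}\kappa\le C/L$. Let $d$ be the number of nonprimary indices that are not clean. For the exact constant it is essential that the next bound loses no factor for the number of levels.

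LEMMA 5.2. *We have $d\le C\nu\|f\|^2$. At most $Cn\|f\|^2$ indices are not regular.*

PROOF. Put $a_i=\frac12\kappa(2^i/D)^{1/2}$. Since $\int|\psi_{ij}|\le(D2^{-i})^{1/2}$, an index that is not clean satisfies $\int|\psi_{ij}f|\,I(|f|>a_i)>\kappa/2$. Also $\sum_j|\psi_{ij}|\le C2^{i/2}\le Ca_i/\kappa$. Summing a geometric series,

$$d\le C\kappa^{-2}\int|f|\sum_ia_iI(a_i<|f|)\le C\kappa^{-2}\|f\|^2\le C\nu\|f\|^2 .$$

The second claim follows from $\sum_\lambda\psi_\lambda^2\le Cn$. ∎

Put $M_\lambda=\hat b_\lambda-b_\lambda$ and $\gamma=\eta/3$.

LEMMA 5.3. (a) *Let $\lambda$ be regular, let $\eta\nu\le r\le\rho$, and let $\chi(t)$ be a predictable indicator. Define $M(t)=\int_{[0,t]}\chi\psi_\lambda(Z_r-g)$ and $u(t)=\int_{[0,t]}\chi\psi_\lambda^2$. For $\ell\le H\le L$,*
$$P\big[\,|M(t)|>\omega\{u(t),H,r\}\text{ for some }t\,\big]\le e^{-(1+\gamma)H}.$$

(b) *For every $\lambda$, every event $F$ and $1\le H\le2L$,*
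$$E\{M_\lambda^2I(F)\}\le C\nu^{-1}\{HP(F)+e^{-H}\}.$$
*In particular, $EM_\lambda^2\le C/\nu$.*

PROOF. Let $W$ have law $N\{f(t),1+\eta^2\}$. The inequalities $\log(1+x)\le x$ and $e^x\le1+x+\frac12x^2e^{|x|}$ give

$$\log E\exp\big[z\psi_\lambda(t)\{Z_r(t)-g(t)\}/\rho\big]\le\frac{z^2\psi_\lambda(t)^2}{2r\rho}\,E\big(W^2e^{|z\psi_\lambda(t)W|/r}\big). \tag{5.1}$$

If $|z|\le Lr^{1/2}$, then $|z\psi_\lambda|/r\le CL^{-1/2}$ by (C.1). The last expectation is then at most $1+\eta+f(t)^2$.

In case (a), it follows that $\exp[zM(t)-z^2\{u(t)+2\eta\}/(2r)]$ is dominated by a nonnegative supermartingale starting at 1. For $1\le j\le1/\eta$, put $v_j=(j+2)\eta/r$ and $x_j=\{2H(j+3)\eta/r\}^{1/2}$. A crossing at a time when $(j-1)\eta\le u(t)\le j\eta$ entails $|M(t)|>x_j$. By the maximal inequality with $z=\pm x_j/v_j$, its probability is at most

$$2e^{-H(j+3)/(j+2)}\le2e^{-(1+\eta/2)H}.$$

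Summing over $j$ proves (a).

For the online version the rates $r_\lambda(t)$ are predictable and at least $\eta\nu$. Thus (5.1), with $z=(H\nu)^{1/2}$, gives $Ee^{\pm zM_\lambda}\le e^{C_1H}$ for a constant $C_1$. Take $x=(C_1+1)(H/\nu)^{1/2}$. Since $y_+^2\le z^{-2}e^{zy}$, we have $E(|M_\lambda|-x)_+^2\le2\nu^{-1}e^{-H}$. Now use $M_\lambda^2\le2x^2+2(|M_\lambda|-x)_+^2$.

For the free version, $M_\lambda$ equals either the online error or $\int\psi_\lambda(Z_{\rho_3}-g)$. The same bound applies to each. ∎

5.2. *Proof of Theorem 4.1.*

*Step 1: Sampling cost.* There are at most $CL$ rows. First alarms raised in a row before it is busy account for arcs of total length at most $2D/(wL)$. Over all rows this gives $C/w$.

For each row, the times at which it is busy but not subject to (R.3)(a) form an interval, of length $\tau$ say. At any instant at most $C\ell$ rows are in this state, so the lengths $\tau$ sum to at most $C\ell$. The interval meets at most $\tau2^i/(wD)+3$ windows, and each of them receives at most two grants during it. The granted arcs therefore have total length at most $2\tau/w+6D2^{-i}$.

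Since $2^{i^*}\ge L^3/2$, grants occur only when $2^i>L/2$. Summing over rows gives $C(\ell/w+1/L)\le C\ell^{-2}$. Granted second alarms account for length at most $D/L^3$ in each row. This proves (a).

*Step 2: Bounding the noise.* Put $\Delta_\lambda=\delta_\lambda-\kappa$. For a regular nonprimary $\lambda$, define the following events.

- $F_{1\lambda}$: for some $t$, $|\int_{[0,t]}\psi_\lambda(Z_{r_\lambda}-g)|>\omega\{u_\lambda(t),\ell,r_\lambda\}$.
- $F_{2\lambda}$: for some $t$, $|\int_{[0,t]}\psi_\lambda(Z_{\rho_2}-g)|>\kappa/2$.
- $F_{3\lambda}$: the event in Lemma 5.3(a) occurs with $r=\rho_3$ and $H=L$. Here $\chi$ indicates stage 3 in the online version, and $\chi\equiv1$ in the free version.

Since $\omega(1,10\ell,\rho_2)=o(\kappa)$, Lemma 5.3 gives

$$P(F_{1\lambda})\le L^{-1-\gamma},\qquad P(F_{2\lambda})\le L^{-10},\qquad P(F_{3\lambda})\le n^{-1-\gamma}.$$

Let $F_0$ be the event that $|Y''(t)-g(t)|>L$ for some $t$ with $U_t\le\rho_2/\rho$. Then $P(F_0)\le n^{-2}$. Off $F_0$, each increment of the sums in (R.1) and (R.2) is at most $Cn^{1/2}L/\nu\le\kappa$ in absolute value.

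We claim that $|M_\lambda|\le\Delta_\lambda$ in each of two cases:

(i) $\lambda$ is regular, and none of $F_{1\lambda}$, $F_{2\lambda}$, $F_{3\lambda}$ occurs;

(ii) $\lambda$ is clean, none of its alarms is refused, and neither $F_0$ nor $F_{3\lambda}$ occurs.

Let $u_1$ and $u_3$ be the integrals of $\psi_\lambda^2$ over stages 1 and 3. In case (i), stages 1 and 2 contribute at most $\omega(u_1,\ell,r_\lambda)+\kappa$ to $|M_\lambda|$. In case (ii), each monitored sum exceeds its boundary by at most $\kappa$, and differs by at most $\kappa$ from the corresponding contribution to $M_\lambda$. The two stages then contribute at most $\omega(u_1,\ell,r_\lambda)+7\kappa$.

In the online version, stage 3 adds at most $\omega(u_3,L,\rho_3)$. As $u_1+u_3\le1$, the Cauchy–Schwarz inequality gives

$$\omega(u_1,\ell,r_\lambda)+\omega(u_3,L,\rho_3)\le\{2(1+8\eta)(\ell/r_\lambda+L/\rho_3)\}^{1/2}.$$

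In the free version, $|M_\lambda|$ is at most $\omega(1,L,\rho_3)$ if a second alarm is granted, and at most $\omega(1,\ell,r_\lambda)+7\kappa$ otherwise. The claim follows in both versions.

*Step 3: Counting refusals.* For clean $\lambda$, a first alarm implies $F_{1\lambda}$ and a second alarm implies $F_{2\lambda}$. Within a row the events $F_{1\lambda}$ are independent, because the arcs are disjoint. The same is true of the events $F_{2\lambda}$.

Let $G$ be the event that at least one of the following happens:

- in some row with $2^i>L^3$, $F_{1\lambda}$ occurs for at least $2^i/(2wL)$ clean members;
- in some row with $2^i>L^5$, $F_{2\lambda}$ occurs for at least $2^i/(2L^3)$ clean members.

A sum of independent indicators with mean $\mu$ reaches $k>\mu$ with probability at most $(e\mu/k)^k$. Hence $P(G)\le CL\exp\{-L^2/(2w)\}\le n^{-2}$.

Off $G$, every busy row has $2^i\le L^3+2wLd$. A clean $\lambda$ at level $i$ can then suffer a refusal only in one of these ways:

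1. Under (R.3)(a). Then $F_{1\lambda}$ occurs and $2^i\le L+d$.
2. Under (R.3)(b), in a window containing an index that is not clean. Then $F_{1\lambda}$ occurs. At most $wd$ indices lie in such windows.
3. Under (R.3)(b), in a window of clean indices. Then $2^i\le L^3+2wLd$, and the events $F_1$ occur for $\lambda$ and for two other members of the window.
4. At a second alarm. Then $F_{2\lambda}$ occurs and $2^i\le L^5+2L^3d$.

In every case $2^i\le(d+1)L^5$.

Write $p_\lambda=P(|M_\lambda|>\Delta_\lambda)$. For clean indices with $2^i>(d+1)L^5$, case (ii) of Step 2 gives $p_\lambda\le3n^{-1-\gamma}$. There are at most $C(d+1)L^5$ other regular indices. Applying (ii) to those that are clean and (i) to the rest, we find that their probabilities $p_\lambda$ sum to at most

$$C(d+1)L^{-5}+C(L+wd)L^{-1-\gamma}+C(L^3+wLd)\,w^2L^{-3-3\gamma}\le C(1+d/L)L^{-\gamma/2}.$$

Apply Lemma 5.3(b), with $H=2L$ for the first group and $H=10\ell$ for the second. Each index that is not regular contributes at most $C/\nu$. By Lemma 5.2 and (C.1),

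$${\sum}'E\{M_\lambda^2I(|M_\lambda|>\Delta_\lambda)\}\le\frac C\nu\Big(1+\frac dL+n\|f\|^2\Big)\le C\Big(\frac1\nu+\frac{\|f\|^2}{L}\Big). \tag{5.2}$$

*Step 4: Thresholding.* If $|b_\lambda|\le\kappa$, the squared error of the thresholded coefficient is at most $b_\lambda^2+M_\lambda^2I(|M_\lambda|>\Delta_\lambda)$.

If $|b_\lambda|>\kappa$, it is at most $b_\lambda^2I(|b_\lambda|\le\delta_\lambda+\kappa)+CM_\lambda^2$. Indeed $\delta_\lambda\le C\kappa$, so a coefficient exceeding $\delta_\lambda+\kappa$ in size is discarded only when $|M_\lambda|\ge|b_\lambda|/C$. At most $\nu\mathcal R$ coefficients exceed $\kappa$, and each has $EM_\lambda^2\le C/\nu$.

The primary terms contribute at most $C/\nu$, and the truncation error is at most $\mathcal R$. Finally, average (5.2) over the pilot data and use Lemma 5.1. This proves (b). ∎

5.3. *Upper bounds in Theorem 4.2.* It suffices to treat subsequences along which $\beta/\alpha\to\beta_0\in[0,\infty]$. Let $\Lambda$ denote $\Lambda^*$ in the online case and $\max(\alpha/2,\beta)$ in the free case.

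Suppose $\beta_0<\infty$. For $0\le v\le1$, put $y(v)=\alpha v/(\Lambda^*-\beta v)$ in the online case, and $y(v)=2v$ in the free case. These functions integrate to 1. They are uniformly bounded and uniformly Lipschitz, since $\Lambda^*/\alpha$ tends to a limit exceeding $\beta_0$. In the respective cases,

$$\alpha/y(v)+\beta=\Lambda/v,\qquad \max\{\alpha/y(v),\beta\}\le\Lambda/v. \tag{5.3}$$

Let $V$ be uniform on $[0,1]$, and let $v(t)$ be twice the distance from $t+V$ to the nearest integer. Define

$$h(t)=\eta+(1-4\eta)\,y\{v(t)\},$$

and let $r_\lambda$ be the infimum of $\nu h$ over the arc of $\psi_\lambda$. These rates are admissible, because $\rho_2/\nu\to\infty$.

Choose $i_0$ so large that $h$ varies by at most $\eta$ on each nonprimary arc. Then $r_\lambda\ge(1-4\eta)\nu y(v_\lambda)$, where $v_\lambda$, the value of $v$ at the start of the arc, is uniform on $[0,1]$. We also have $2\nu L/\rho_3\le\beta+2$ and $\nu\kappa^2\le3\eta^2\Lambda$. Hence (5.3) gives, for an absolute constant $C_0$,

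$$\nu(\delta_\lambda+\kappa)^2\le(1+C_0\eta)\Lambda/v_\lambda .$$

If $\beta_0=\infty$, take $r_\lambda\equiv\eta\nu$. The same inequality then holds with $v_\lambda=1$. In either case,

$$b_\lambda^2\,P(|b_\lambda|\le\delta_\lambda+\kappa)\le(1+C_0\eta)\Lambda\min(b_\lambda^2,1/\nu).$$

Theorem 4.1(b), applied conditionally on $V$, bounds the risk by $\{(1+C_0\eta)\Lambda+C\}\mathcal R(g)$.

It remains to enforce the budget. Consider the sum, over the grid, of the conditional probabilities of sampling given the past. The pilot sample contributes $\eta\nu$, and the base rates contribute at most $\{1-3\eta+o(1)\}\nu$. By Theorem 4.1(a), stages 2 and 3 contribute $O(\nu/\ell)$. The sum is thus always at most $(1-3\eta/2)\nu$. The Chernoff bound for adapted indicators shows that the forward pass uses more than $(1-\eta)\nu$ samples with probability at most $e^{-\nu/C}$.

The free version takes additional samples, which lie in a union of arcs of total length at most $CL^{-2}$. For any fixed union of this kind, the number of points with $U_t\le\rho_3/\rho$ has mean $O(\nu/L)$, and so exceeds $\eta\nu$ with probability at most $e^{-\eta\nu}$. There are at most $2^n=e^{o(\nu)}$ such unions.

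In both versions, therefore, more than $\nu$ samples are called for with probability at most $e^{-\nu/C}$. In that event we stop and report zero, adding $o(1/\nu)$ to the risk. Since $\Lambda\to\infty$ and $\eta$ is arbitrary, the upper bounds follow. ∎

5.4. *Lower bounds in Theorem 4.2.* Consider any design and estimator. By (4.1), we may suppose that their worst-case risk ratio $\Lambda'$ is at most $\alpha+\beta$, and hence at most $4L$. Put $\beta'=\beta$ when bounding $\Lambda_{\rm on}$, and $\beta'=0$ when bounding $\Lambda_{\rm free}$. A *cell* of level $i$ is a dyadic interval of length $2^{-i}$.

*Step 1: A prior.* Fix a small $\epsilon>0$ and a power of two $K$. Divide $[0,1)$ into $K$ equal *blocks*. From the levels $i$ with $(1-\epsilon)q\le i<q-\log_2D$, form as many disjoint *groups* of $m=\lfloor L/\ell\rfloor$ consecutive levels as possible. The number of groups tends to infinity. For each cell $I$ at these levels, (C.2) provides a wavelet $\psi_I$ of level $i+\log_2D$ that is supported in $I$.

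Each block is independently occupied with probability $\epsilon$, and otherwise the signal vanishes on it. In an occupied block we choose, independently, a uniform point $X$, a uniform group, a uniform level $i$ in that group, and a size $x$. The law of $x$ will be supported in $[\alpha/4,CL]$, and is specified in Step 6. The signal on the block is $\theta\psi_I$, where $\theta=(x/\nu)^{1/2}$ and $I=I_i(X)$ is the cell of level $i$ containing $X$. By (C.1), $|\theta\psi_I|\le C/L\le B$.

Fix a block. Let $P_0$ be the law of the experiment when this block is empty and the others are drawn from the prior. Under $P_0$ we still draw $X$, the group and the level, independently of the data. Let $P_x$ be the corresponding law when the block is occupied with size $x$. Put

$$\pi(x)=P_x\Big(\Big|\int\hat g\,\psi_I\Big|\le\nu^{-1/2}\Big).$$

The prior mean of $\mathcal R(g)$ is at most $(1+K\epsilon)/\nu$. Comparison with the Bayes risk gives

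$$\Lambda'\ge\{1-o(1)\}\frac{K\epsilon}{1+K\epsilon}\ \operatorname{ave}E\{x\,\pi(x)\}, \tag{5.4}$$

where the average is over blocks. The $o(1)$ terms below are uniform in $x$.

*Step 2: Information needed for confirmation.* Put $J=\theta^2\sum_k\psi_I(T_k)^2$. We show that

$$\pi(x)\ge P_x\{J\le2(1-4\epsilon)L\}-o(1). \tag{5.5}$$

Under $P_0$ the risk is at most $4L(1+K)/\nu$. So the expected number of cells in the block for which $|\int\hat g\psi_I|>\nu^{-1/2}$ is at most $CL$. Each cell is chosen with probability at most $Kn^{-1+\epsilon}$. For the chosen cell, this inequality therefore has $P_0$-probability at most $n^{-1+2\epsilon}$. Its intersection with $\{dP_x/dP_0\le n^{1-3\epsilon}\}$ has $P_x$-probability at most $n^{-\epsilon}$.

Under $P_x$, $\log(dP_x/dP_0)$ equals $J/2$ plus a martingale with predictable variation $J$. Stop the martingale before its variation exceeds $2L$, and apply Chebyshev's inequality. The probability that $J\le2(1-4\epsilon)L$ and yet $dP_x/dP_0>n^{1-3\epsilon}$ is then seen to be at most $2/(\epsilon^2L)$. This proves (5.5).

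The design points are distinct, so $J\le x\rho/\nu$. Consequently

$$\pi(x)\to1\qquad\text{if }x\le(1-4\epsilon)\beta. \tag{5.6}$$

*Step 3: Use of the time ordering.* Assume now that $x\ge\beta'$. By (C.2) and (C.3), we may fix $s$ so that the $2^s$ equal *subcells* $I'$ of any cell $I$ satisfy

$$\sum_{I'}|I'|\big(\max_{I'}\psi_I^2-\min_{I'}\psi_I^2\big)+\max_{I'}\int_{I'}\psi_I^2\le\epsilon .$$

In the free case put $I^-=I$. In the online case let $I^-$ be the shortest initial union of subcells for which $\int_{I\setminus I^-}\psi_I^2\le(1-5\epsilon)\beta/x$. In both cases,

$$\sum_{I'\subset I^-}|I'|\max_{I'}\psi_I^2\le1-\beta'/x+6\epsilon. \tag{5.7}$$

Let $\psi_I^-$ equal $\psi_I$ on $I^-$ and zero elsewhere. Define $J^-$ and $P_x^-$ by substituting $\psi_I^-$ for $\psi_I$. Then $J-J^-\le2(1-5\epsilon)L$.

The law of $J^-$ is the same under $P_x$ and $P_x^-$. This is trivial in the free case. In the online case it holds because the design points in $I^-$ are chosen before any point where the two signals differ has been observed. Thus (5.5) gives

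$$\pi(x)\ge P_x^-\{J^-\le2(1-\epsilon)\ell\}-o(1). \tag{5.8}$$

*Step 4: The local rate is stable across levels.* For a cell $I$, let $r(I)$ be the number of design points in $I$, divided by $\nu|I|$. Work under $P_0$ and condition on the data. The sequence $r_i=r\{I_i(X)\}$, for $i\ge\log_2K$, is a nonnegative martingale. It starts at a value at most $K$, and at most doubles at each step. Let $i_1$ be the first level of the chosen group, and put $R=r_{i_1}$.

Stop the martingale when it first exceeds a constant $A>K$. This happens with probability at most $K/A$, and the stopped martingale is bounded by $2A$. The mean squares of its increments over the ranges $[i_1,i_1+m+s]$ sum, over all groups, to at most $8A^2$. Apply Doob's inequality, let $\nu\to\infty$, and then let $A\to\infty$. Since the number of groups diverges,

$$P_0\Big(\max_{i_1\le i\le i_1+m+s}|r_i-R|>\epsilon\Big)\to0. \tag{5.9}$$

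For fixed data and group, let $\mathcal B$ be the set of points $X$ for which the event in (5.9) occurs. Suppose that, for some level $i$ in the group, $I_i(X)$ has a subcell with $r(I')>R+\epsilon$. That subcell lies in $\mathcal B$, so $\mathcal B$ fills at least a fraction $2^{-s}$ of $I_i(X)$. Taking maximal cells of this kind shows that the points $X$ concerned have measure at most $2^s|\mathcal B|$.

Now put

$$y_x=\frac{(1-\epsilon)\alpha}{x-\beta'+6\epsilon x}.$$

Let $\mathcal H$ be the event that $r(I')\le y_x$ for every subcell of every $I_i(X)$ with $i$ in the group. We have shown that

$$P_0(\mathcal H)\ge P_0(R\le y_x-\epsilon)-o(1). \tag{5.10}$$

On $\mathcal H$, each of these $m$ cells $I$ contains at most $y_x\nu|I|$ design points. By (5.7), each also has $J^-\le2(1-\epsilon)\ell$.

*Step 5: The sampler cannot react.* We prove that

$$P_x^-(\mathcal H)\ge P_0(\mathcal H)-o(1). \tag{5.11}$$

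Fix $X$ and the group. For each of its levels $i$, write $I=I_i(X)$. Put $a_{ik}=\theta\psi_I^-(T_k)$ so long as $T_1,\ldots,T_k$ respect the two bounds at the end of Step 4 for this cell, and put $a_{ik}=0$ afterwards. Define

$$W_i=\exp\sum_k(a_{ik}Y_k-a_{ik}^2/2).$$

This is the final value of a mean-one $P_0$-martingale. On $\mathcal H$ it equals the likelihood ratio for the signal $\theta\psi_I^-$. The event $\mathcal H$ does not depend on which level of the group was chosen. It therefore suffices to show that $m^{-1}\sum_iW_i\to1$ in $L_1(P_0)$, uniformly in $X$ and the group.

Let $W_i^*$ be obtained by also stopping when the martingale first exceeds $\tau=L^{1-\epsilon/2}$. Under the measure $W_i\,dP_0$, the logarithm of the process is at most $(1-\epsilon)\ell$ plus a martingale of variance at most $2\ell$. Under that measure, $\tau$ is exceeded with probability at most $8/(\epsilon^2\ell)$. Hence

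$$E_0|W_i-W_i^*|\le16/(\epsilon^2\ell).$$

Write $W_{ik}^*$ and $a_{ik}^*$ for the stopped process and its weights. We have $|a_{ik}^*|\le1$, and $W_{i,k-1}^*\le\tau$ whenever $a_{ik}^*\ne0$. Therefore

$$E_0W_i^{*2}=1+E_0\sum_kW_{i,k-1}^{*2}\big(e^{a_{ik}^{*2}}-1\big)\le1+2\tau E_0\Big(W_i^*\sum_ka_{ik}^{*2}\Big)\le1+4\tau\ell .$$

For $i<i'$, the product $W_i^*W_{i'}^*$ is the final value of a mean-one exponential martingale, multiplied by $\exp\sum_ka_{ik}^*a_{i'k}^*$. This sum has at most $y_x\nu2^{-i'}$ nonzero terms, each of size at most $(x/\nu)D^22^{(i+i')/2}$. Since $xy_x\le C\ell$,

$$E_0(W_i^*W_{i'}^*)\le\exp\{C\ell\,2^{-(i'-i)/2}\}.$$

Use this bound when $i'-i>\ell$, and the Cauchy–Schwarz inequality otherwise. We obtain

$$\operatorname{var}_0\Big(m^{-1}\sum_iW_i^*\Big)\le\frac{(2\ell+1)(1+4\tau\ell)}{m}+o(1)\to0 .$$

This proves (5.11). Combining (5.8), (5.10) and (5.11),

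$$\pi(x)\ge P_0(R\le y_x-\epsilon)-o(1). \tag{5.12}$$

*Step 6: The least favorable sizes.* Let $N'$ be the number of design points in the block. Then $E_0R=KE_0N'/\nu$. The block is empty with probability $1-\epsilon$, so $(1-\epsilon)E_0N'$ is at most the mean of $N'$ under the full prior. Those means sum over blocks to at most $\nu$, whence

$$\operatorname{ave}E_0R\le(1-\epsilon)^{-1}. \tag{5.13}$$

Suppose that $\beta'/\alpha\to\beta_1<\infty$ along a subsequence. Define $\Lambda_1>\beta_1$ by $\int_0^1v(\Lambda_1-\beta_1v)^{-1}dv=1$. Fix $\Xi>\Lambda_1$ and take $x=\alpha\xi$, where $\xi$ has density

$$\frac{1}{c_\Xi\,\xi(\xi-\beta_1)^2},\qquad\Lambda_1\le\xi\le\Xi,$$

and $c_\Xi$ is the normalizing constant. On this range $y_x-\epsilon\ge(\xi-\beta_1)^{-1}-C_\Xi\epsilon$, where $C_\Xi$ does not depend on $\epsilon$ or $K$. For every $r\ge0$,

$$\int_{\Lambda_1}^{\Xi}I\Big(r\le\frac1{\xi-\beta_1}\Big)\frac{d\xi}{(\xi-\beta_1)^2}\ge\frac1{\Lambda_1-\beta_1}-\frac1{\Xi-\beta_1}-r .$$

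Apply this with $r=R+C_\Xi\epsilon$, and use (5.4), (5.12) and (5.13). Letting $\nu\to\infty$, $K\to\infty$, $\epsilon\to0$ and $\Xi\to\infty$, in that order, we find

$$\liminf\frac{\Lambda'}{\alpha}\ge\frac1{c_\infty}\Big(\frac1{\Lambda_1-\beta_1}-1\Big).$$

The right side equals $\Lambda_1$. Indeed, integration by parts and the substitution $v=\Lambda_1/\xi$ give

$$\frac1{\Lambda_1-\beta_1}-\Lambda_1c_\infty=\int_{\Lambda_1}^\infty\frac{1-\Lambda_1/\xi}{(\xi-\beta_1)^2}\,d\xi=\int_0^1\frac{v\,dv}{\Lambda_1-\beta_1v}=1 .$$

For online designs this proves $\Lambda'\ge\{1-o(1)\}\Lambda^*$ whenever $\beta/\alpha$ is bounded. For free designs $\beta_1=0$ and $\Lambda_1=1/2$, so $\Lambda'\ge\{1-o(1)\}\alpha/2$ for every $\rho$.

Finally, if $\beta\ge\alpha/2$, take $x\equiv(1-4\epsilon)\beta$. Then (5.4) and (5.6) give $\Lambda'\ge\{1-o(1)\}\beta$ for designs of either type. This completes the free case. By (4.1), it also covers the online case when $\beta/\alpha\to\infty$. ∎
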